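# A kth Order Linkage Procedure: Distribution-Free Inference for Cluster Trees from a Dissimilarity Matrix

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hierarchical clustering is often applied to a bare matrix of dissimilarities, but the known confidence statements for high-density clusters need coordinates or geometric assumptions. In this paper, the kth nearest neighbour procedure of Wong and Lane is modified so that links, as well as densities, are judged by order statistics. The resulting clusters form a tree, although they may overlap in a limited number of cases.

For N independent cases from any population, and any symmetric dissimilarity, the sample tree is shown to lie between the population trees at two neighbouring resolutions, with error probability bounded by binomial tails. Resolution is measured by probability mass. On the square root scale, a margin of $4\{\log(N/\alpha)/N\}^{1/2}$ gives confidence $1-\alpha$ simultaneously for all levels and all $k$ from $50\log(N/\alpha)$ to $N/4$. For fixed $\alpha$, this order cannot be improved when $k\le N^{1-\epsilon}$. Upper and lower confidence bounds for the number of persistent clusters follow.

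A log-concave population, with distance given by a norm, has at most one cluster at each level, so the tree supplies a finite-sample significance test in any dimension. For uniformly continuous densities in $R^p$, the procedure is strongly set-consistent under the usual conditions on $k$.

*Keywords*: CLUSTER TREE; DISSIMILARITY MATRIX; DISTRIBUTION-FREE CONFIDENCE BOUNDS; HIGH-DENSITY CLUSTERS; SET-CONSISTENCY.

## 1. INTRODUCTION

### 1.1 Shortcomings of Existing Inference for Clusters

Wong and Lane (1981) sought a procedure that would support inference about the population, accept a dissimilarity matrix as data, and recover the high-density clusters of Hartigan (1975). Their theorem concerned the last aim, which is now well understood. Chaudhuri and Dasgupta (2010), Kpotufe and von Luxburg (2011) and Chaudhuri et al. (2014) gave finite-sample rates and pruning rules in $R^p$, with $k$ of order at least $p\log N$. Balakrishnan et al. (2013) treated manifolds. Eldridge et al. (2015) strengthened the notion of consistency, and Wang et al. (2019) found minimax rates for smooth densities.

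Less is known about the first two aims taken together. Kim et al. (2016) constructed bootstrap confidence sets for the tree of a smoothed density, but these need coordinates and their coverage is asymptotic. Eldridge et al. (2016) proved consistency for a cluster tree of a network model under smoothness conditions. For general metric spaces, Rolle and Scoccola (2024) and Blumberg and Lesnick (2024) bound the error of a sample hierarchy by a distance of Prokhorov type between sample and population. That distance is unknown to the user and can tend to zero arbitrarily slowly.

None of these results tells an investigator who has only a dissimilarity matrix, at a stated level of confidence, that the clusters found are present in the population and that no others of comparable strength were missed. Section 5 shows that two standard definitions of a population cluster make such a statement impossible.

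### 1.2 A Distribution-Free Approach to Evaluating Cluster Trees

Let $X_1,\dots,X_N$, $N\ge4$, be independent cases from a probability space $(\mathcal X,\mu)$. Only the dissimilarities

$$d_{ij}=g(X_i,X_j,\xi_{ij})\in[0,\infty],\qquad i\ne j,$$

are observed. Here $g$ is measurable and symmetric in its first two arguments. The $\xi_{ij}=\xi_{ji}$ are independent uniform variables, independent of the cases, which allow for measurement error and missing entries. Nothing else is assumed, not even the triangle inequality. Every infinite exchangeable dissimilarity matrix is a mixture of such models (Aldous, 1981). When there are no errors we write $g=d(x,y)$.

The model for inference is the kth order statistic of a sample on the line. Whatever the distribution, it lies between the population quantiles at two masses close to $k/N$, except with a binomial tail probability. We ask the same of a whole tree. The population is to have one tree for each *resolution*, a pair of probability masses, defined without reference to $N$. The sample tree is to be enclosed between two of these trees, with no allowance for error in the dissimilarity level. Some resolution is necessary for two-sided statements, since the number of modes of a density admits no useful upper confidence bound (Donoho, 1988).

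The population trees must also mean something. They should approach Hartigan's tree as the masses tend to zero, and they should not divide a homogeneous population.

### 1.3 Development of the kth Order Linkage Procedure

Wong and Lane replaced the nearest neighbour by the kth nearest when estimating density, but kept single linkage for joining cases. One case can then join two clusters, and the presence of one case says almost nothing about the population. In the procedure developed here, a link is kept, or created, only when many cases support it.

Its ingredients have a history. Shared neighbours were used by Jarvis and Patrick (1973) and, under separation assumptions, by Balcan et al. (2014). Deleting poorly supported links gives the truss of Cohen (2008). Uno et al. (2015) repeatedly redraw a graph from its common neighbours and report maximal cliques. Clusters with limited overlap go back to Jardine and Sibson (1971). The proofs use a clique-counting argument of Fox et al. (2020), and the idea of following a deletion order through a random sample, which is familiar from work on k-cores (Esfandiari et al., 2018). The contribution here is the population theory and the inference that it permits.

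The procedure is described in Section 2. Section 3 contains the main results, Theorems 1 and 2, and a lower bound on the margin. Section 4 establishes set-consistency, the absence of artificial clusters in log-concave populations, and robustness. Three examples are given in Section 5.

## 2. A kTH ORDER LINKAGE PROCEDURE

The procedure uses a pair of integers $\kappa=(k,\ell)$, with $1\le k,\ell\le N-2$, and a fixed constant $a\in[1,2]$. One may simply take $\ell=k$ and $a=2$. With $a=1$, the clusters depend only on the ranks of the dissimilarities. The symbol $\vee$ denotes a maximum, and levels $t\ge0$ are always finite.

### 2.1 The Density Estimation Stage

Let $r_i$ be the kth smallest of the $d_{ij}$, $j\ne i$, and put

$$D_{ij}=r_i\vee r_j\vee(d_{ij}/a).$$

Single linkage applied to $D$ is the method of Chaudhuri and Dasgupta (2010) and, for $a=1$, of Campello et al. (2013).

### 2.2 The Hierarchical Clustering Stage

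**Definition 1:** A graph is *$\ell$-supported* if the ends of every edge have at least $\ell$ common neighbours. It is *$\ell$-closed* if any two vertices with at least $\ell$ common neighbours are adjacent.

Unions of supported graphs are supported, and intersections of closed graphs are closed. The following graphs therefore exist.

**Definition 2:** $T_t$ is the largest $\ell$-supported subgraph of $\{ij:D_{ij}\le t\}$, and $E_t$ is the smallest $\ell$-closed graph containing $T_t$. The *sample level* $\hat U_\kappa(ij)$ is the least $t$ with $ij\in E_t$, or $\infty$ if there is none. A *sample cluster of $(\kappa,t)$* is a maximal clique of $E_t$ with at least $4\ell$ vertices.

In an $\ell$-closed graph, the union of two cliques sharing $\ell$ vertices is a clique. Hence different clusters of $(\kappa,t)$ share fewer than $\ell$ cases. If $t$ is increased, or $k$ or $\ell$ decreased, each cluster is contained in exactly one new cluster. In this sense the clusters form a tree.

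### 2.3 The Computational Algorithm

STEP 1: Compute $D$.

STEP 2: Start with all pairs for which $D_{ij}$ is finite, and delete them in decreasing order of $D_{ij}$. At the start and after each deletion, repeatedly delete any edge whose ends have fewer than $\ell$ common neighbours. This gives every $T_t$.

STEP 3: Insert the edges of the $T_t$ in increasing order of $t$. Whenever a non-adjacent pair acquires $\ell$ common neighbours, insert it at the current level. This gives every $E_t$.

Each deletion or insertion changes $O(N)$ counts, so $\hat U$ is found in $O(N^3)$ operations. The listing of the clusters is discussed after Lemma 4.

### 2.4 The Population Tree

The $\eta$-quantile of a variable $Y\in[0,\infty]$ is the least $q$ with $P(Y\le q)\ge\eta$. It also satisfies $P(Y<q)\le\eta$. Let $Z\sim\mu$ and the uniform variables $\xi,\xi'$ be independent.

Fix a resolution $\theta=(m,\eta)\in(0,1)^2$. Let $r(x)$ be the $m$-quantile of $g(x,Z,\xi)$, and put

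$$w(x,y,\xi)=r(x)\vee r(y)\vee\{g(x,y,\xi)/a\}.$$

For a function $\phi(x,y,\xi)$, which need not involve $\xi$, let $Q\phi(x,y)$ be the $\eta$-quantile of $\phi(x,Z,\xi)\vee\phi(y,Z,\xi')$. The operator $Q$ is monotone and preserves measurability. The population versions of STEPS 2 and 3 are

$$v_0=0,\quad v_{n+1}=Q(w\vee v_n),\quad v=\sup_n v_n;$$

$$u_0=v,\quad u_{n+1}=Qu_n,\quad U=U_\theta=\inf_n u_n .$$

The function $U_\theta$ is nondecreasing in $m$ and $\eta$. Write $S_t(x)=\{y:U(x,y)\le t\}$.

**Definition 3:** A *$t$-clique* is a measurable set $C$ with $U\le t$ on $C\times C$. A *population cluster of $(\theta,t)$* is a maximal $t$-clique of mass greater than $4\eta$.

**Lemma 1:** The $v_n$ increase, the $u_n$ decrease, and the following hold.

(i) $Q(w\vee v)\le v$.

(ii) $U(x,x)\le U(x,y)$, and $\mu\{z:U(x,z)\vee U(y,z)<U(x,y)\}\le\eta$. In particular,

$$\mu\{S_t(x)\cap S_t(y)\}>\eta\quad\text{implies}\quad U(x,y)\le t.\tag{2.1}$$

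(iii) A $t$-clique $C$ of mass greater than $\eta$ lies in a unique maximal $t$-clique, namely $C^*=\{x:\mu(S_t(x)\cap C)>\eta\}$. If $C$ and $C'$ are maximal cliques at levels $t\le t'$ and $\mu(C\cap C')>\eta$, then $C\subset C'$.

(iv) Suppose that there are no errors. A set of mass at least $\eta$ on which $w\le t$ is a $t$-clique. If $U(x,y)<t$, there is a sequence $x=z_0,\dots,z_j=y$, $j\ge1$, with every $w(z_{i-1},z_i)<t$.

*Proof:* The $v_n$ increase because $Q$ is monotone. The events

$$(w\vee v_n)(x,Z,\xi)\vee(w\vee v_n)(y,Z,\xi')\le v(x,y)$$

decrease in $n$ and have probability at least $\eta$. Their intersection gives (i). Hence $u_1\le u_0$, and the $u_n$ decrease.

The first inequality in (ii) holds for each $u_{n+1}$, and so for $U$. If the second failed, then for some $t<U(x,y)$ and some $n$ the set $\{z:u_n(x,z)\vee u_n(y,z)<t\}$ would have mass greater than $\eta$. This gives $u_{n+1}(x,y)\le t$, a contradiction.

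For (iii), (2.1) shows first that $C\subset S_t(x)$ for every $x\in C^*$, and then that $C^*$ is a $t$-clique. Every $t$-clique containing $C$ lies in $C^*$. The last assertion follows by applying this to $C\cap C'$ at level $t'$.

On the set in (iv), $v_n\le t$ by induction, so $U\le t$. If $v(x,y)<t$, then (i) supplies a sequence $x,z,y$. If $u_{n+1}(x,y)<t$, some $z$ has $u_n(x,z)\vee u_n(y,z)<t$, and induction completes the proof. ∎

## 3. DISTRIBUTION-FREE VALIDITY OF kTH ORDER LINKAGE

Write $U(ij)$ for $U(X_i,X_j)$, $w(ij)$ for $w(X_i,X_j,\xi_{ij})$, and so on. Let $\Gamma_t$ be the graph $\{ij:U(ij)\le t\}$, and let $B(n,q)$ denote a binomial variable. Chernoff's bound will be used in the form

$$P\{B(n,q)\ge j\}\le\exp\{-(\sqrt j-\sqrt{nq})^2\},\qquad j\ge nq,\tag{3.1}$$

with the same bound for $P\{B(n,q)\le j\}$ when $j\le nq$.

### 3.1 Confidence Bounds for the Levels

A sample level may depend on a long cascade of deletions and insertions. Nevertheless, each pair of cases needs only two binomial comparisons in each direction.

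**Theorem 1:** For every $\mu$, $g$, $\kappa=(k,\ell)$ and $\theta=(m,\eta)$,

$$P\{\hat U_\kappa(ij)<U_\theta(ij)\text{ for some }i\ne j\}\le N\,P\{B(N-1,m)\ge k\}+N^2P\{B(N-2,\eta)\ge\ell\},$$

$$P\{\hat U_\kappa(ij)>U_\theta(ij)\text{ for some }i\ne j\}\le N\,P\{B(N-1,m)<k\}+N^2P\{B(N-2,\eta)<\ell\}.$$

The first bound remains true if its event is enlarged to include the event that some $\Gamma_t$ is not $\ell$-closed.

*Proof:* Given $X_i$, the entries of row $i$ are independent with $m$-quantile $r(X_i)$. The first terms therefore bound the probabilities that $D\ge w$ and that $D\le w$, respectively, fail somewhere. As $\hat U$ is monotone in $D$, it remains to treat the procedure started from $D_{ij}=w(ij)$.

Put $b_1=P\{B(N-2,\eta)\ge\ell\}$ and $b_2=P\{B(N-2,\eta)<\ell\}$. Given $X_i$ and $X_j$, the triples $(X_z,\xi_{iz},\xi_{jz})$, $z\ne i,j$, are independent copies of $(Z,\xi,\xi')$.

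*(1) Enough links are deleted.* Fix $n$, and let $h=h(ij)$ be the least index with $v_h(ij)=v_n(ij)$. It depends only on $X_i$ and $X_j$. If $v_n(ij)>0$, then $h\ge1$ and $v_n(ij)$ is the conditional $\eta$-quantile of

$$Y_z=w(iz)\vee w(jz)\vee v_{h-1}(iz)\vee v_{h-1}(jz).$$

Except with probability $N^2b_1/2$, each such pair has fewer than $\ell$ indices $z$ with $Y_z<v_n(ij)$.

Suppose that this holds and that some $T_t$ has an edge with $v_n>t$. Choose an edge $ij$ of $T_t$ with the largest value $s$ of $v_n$ and, subject to this, the smallest $h$. Any edge $iz$ of $T_t$ has $w(iz)\le t<s$. It also has $v_{h-1}(iz)<s$, since otherwise $v_n(iz)=s$ and $h(iz)<h$. The same applies to edges $jz$. Thus all common neighbours of $i$ and $j$ in $T_t$ have $Y_z<s$. There are at least $\ell$ of them, a contradiction.

The event that some $T_t$ has an edge with $v_n>t$ increases with $n$. Hence, except with probability $N^2b_1/2$, we have $v\le t$ on $T_t$ for every $t$.

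*(2) Not too many links are created.* By Lemma 1(ii), except with probability $N^2b_1/2$, every pair has fewer than $\ell$ indices $z$ with $U(iz)\vee U(jz)<U(ij)$. Then every $\Gamma_t$ is $\ell$-closed. Since $U\le v$, step (1) gives $T_t\subset\Gamma_t$. Therefore $E_t\subset\Gamma_t$, which proves the first bound.

*(3) Not too many links are deleted.* By Lemma 1(i), except with probability $N^2b_2/2$, every pair has at least $\ell$ indices $z$ with

$$(w\vee v)(iz)\vee(w\vee v)(jz)\le v(ij).$$

Then the graph $\{w\vee v\le t\}$ is $\ell$-supported, and so lies in $T_t$. Every pair with $v(ij)\le t$ has $\ell$ common neighbours in this graph, and so belongs to $E_t$. Thus $\hat U\le v=u_0$.

*(4) Enough links are created.* Fix $n$, and now let $h=h(ij)$ be the least index with $u_h(ij)=u_n(ij)$. Except with probability $N^2b_2/2$, every pair with $h\ge1$ has at least $\ell$ indices $z$ with

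$$u_{h-1}(iz)\vee u_{h-1}(jz)\le u_n(ij).\tag{3.2}$$

Assume this, and assume $\hat U\le u_0$. We prove $\hat U\le u_n$ by induction over the finitely many pairs, in lexicographic order of $(u_n,h)$.

Let $t=u_n(ij)$ be finite. If $h=0$ there is nothing to prove. Otherwise, take $z$ satisfying (3.2). Either $u_n(iz)<t$, or $u_n(iz)=t$ and $h(iz)<h$. So $iz$ precedes $ij$ and belongs to $E_t$, and likewise for $jz$. As $E_t$ is $\ell$-closed, $ij\in E_t$.

The event that $\hat U\le u_0$ holds but $\hat U\le u_n$ fails increases with $n$. Letting $n\to\infty$ proves the second bound. ∎

For example, take $N=10{,}000$ and $k=\ell=400$. With probability at least 0.95, all the sample levels lie between the population levels for $m=\eta=0.028$ and for $m=\eta=0.055$, whatever the population.

### 3.2 Confidence Bounds for the Clusters

Theorem 1 concerns pairs of observed cases. Two dangers remain. The population might have so many clusters that the sample misses one. Also, a large clique of observations might correspond to no population clique of positive mass. Three lemmas exclude these possibilities.

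**Lemma 2** (after Fox et al., 2020)**:** A finite graph has at most $1+\sum2^{c(i,j)}$ maximal cliques, where the sum is over non-adjacent pairs and $c(i,j)$ counts their common neighbours.

*Proof:* The graph with no vertices has one maximal clique, the empty set. Otherwise remove a vertex $i$. The maximal cliques $K$ for which $K\setminus\{i\}$ is maximal in the smaller graph map injectively to maximal cliques of that graph. Any other $K$ contains $i$, and $K\setminus\{i\}$ consists of common neighbours of $i$ and some vertex $j$ not adjacent to $i$. Induction gives the bound. ∎

A *chain* is a family of sets totally ordered by inclusion.

**Lemma 3:** If $\eta\ge5(\log N)/N$, the maximal $t$-cliques of mass greater than $2\eta$, for all $t$ together, can be divided into at most $N^9$ chains.

*Proof:* We may assume $\eta<1/2$. By Dilworth (1950), a partially ordered set, finite or infinite, with no $M$ pairwise incomparable members is a union of fewer than $M$ chains. Suppose then that $C_1,\dots,C_M$, $M=N^9$, are incomparable, with levels $t_1,\dots,t_M$. By Lemma 1(iii), any two overlap in mass at most $\eta$.

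Draw an auxiliary sample of size $n=\lceil5(\log N)/\eta\rceil\le N$, and form its graphs $\Gamma_t$. Note that $N^5\le e^{\eta n}\le e^{1/2}N^5$. Let $K_b$ be the set of indices of the points falling in $C_b$.

If $x\notin C_b$, Lemma 1(iii) gives $\mu\{C_b\setminus S_{t_b}(x)\}>\eta$. So $K_b$ fails to be a maximal clique of $\Gamma_{t_b}$ with probability at most $n(1-\eta)^{n-1}\le2N^{-4}$. For $b'\ne b$, the probability that $K_b=K_{b'}$ is at most $e^{-2\eta n}\le N^{-10}$. The expected number of different sets that are maximal cliques of some $\Gamma_t$ is therefore at least

$$N^9(1-2N^{-4}-N^{-1})>N^9/2.$$

On the other hand, there are at most $1+\binom n2\le n^2/2$ different graphs $\Gamma_t$. In each of them, a non-adjacent pair has at most

$$c_{ij}=\#\{z\ne i,j:U(iz)\vee U(jz)<U(ij)\}$$

common neighbours. Lemma 1(ii) gives $E\,2^{c_{ij}}\le(1+\eta)^n\le e^{\eta n}$. By Lemma 2, the same expected number is at most $(n^2/2)^2e^{\eta n}<N^9/2$, a contradiction. ∎

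**Lemma 4:** Let $\eta\le\ell/N$ and $50\log N\le\ell\le N/4$. Outside an event of probability at most $16N^6e^{-\ell/5}$, the following is true. If every $\Gamma_t$ is $\ell$-closed, then for every $t$, the cases of any clique of $\Gamma_t$ with at least $4\ell$ vertices lie in a $t$-clique of mass greater than $2\ell/N$.

*Proof:* Consider a sample for which the assertion fails. Let $\tau=U(i_0j_0)$ be the largest level between two distinct members of an offending clique, and extend that clique to a maximal clique $K$ of $\Gamma_\tau$. The cases of $K$ lie in no $\tau$-clique of mass greater than $2\ell/N$.

Form a random set $I$ by including each index with probability $\rho=(\log N)/\ell\le1/50$, independently of everything else. Put $J=K\cap I$. Each of the following fails with probability at most $1/8$:

(i) every index outside $K$ has a non-neighbour in $J$;

(ii) the graph induced by $\Gamma_\tau$ on $I$ has at most $8N^3$ maximal cliques;

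(iii) $|I|\le N/4$;

(iv) $|J|\le|K|/4$.

For (i), an index outside $K$ has a non-neighbour in $K$, and hence, by closure, fewer than $\ell$ neighbours in $K$. So (i) fails with probability at most $Ne^{-3\rho\ell}=N^{-2}$. By Lemma 2, the expected count in (ii) is at most $1+\binom N2(1+\rho)^\ell\le N^3$. Markov's inequality now gives (ii), (iii) and (iv).

Suppose that all four hold. By (i), $J$ is a maximal clique of the induced graph. Put $\gamma=\ell/(2N)$ and

$$W=\bigcap_{j\in J}S_\tau(X_j),\qquad G=\{x\in W:\mu(W\setminus S_\tau(x))\le\gamma\}.$$

By (i) and Lemma 1(ii), $X_i\in W$ exactly when $i\in K$. Let $R$ be the set of indices outside $I\cup\{i_0,j_0\}$. We claim that one of the following occurs:

(A) for some $i$, the set $W\setminus S_\tau(X_i)$ has mass greater than $\gamma$ but contains no $X_z$ with $z\in R\setminus\{i\}$;

(B) $\mu(G)\le2\ell/N$, but $X_z\in G$ for at least $3\ell-2$ indices $z\in R$.

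Indeed, if (A) fails, every case of the clique $K$ lies in $G$. By (iv), $|K\cap R|\ge3\ell-2$, so if (B) also fails then $\mu(G)>2\ell/N$. For $x,y\in G$ we then have

$$\mu\{S_\tau(x)\cap S_\tau(y)\}\ge\mu(W)-2\gamma>\ell/N\ge\eta.$$

By (2.1), $G$ is a $\tau$-clique, contrary to the choice of $K$. This proves the claim.

Now let $F$ be the following event, defined for the sample and $I$ jointly: for some pair $i_0,j_0$ with $\tau=U(i_0j_0)$ finite, (ii) and (iii) hold, and (A) or (B) occurs for some maximal clique $J$ of the induced graph. We have shown that $P(F\mid\text{sample})\ge1/2$ for every offending sample.

To bound $P(F)$, fix $i_0,j_0$ and condition on $I$ and on the cases indexed by $I\cup\{i_0,j_0\}$. This fixes $\tau$, the list of at most $8N^3$ sets $J$, and their sets $W$ and $G$. The cases in $R$ remain independent with law $\mu$. For each $J$, conditioning also on $X_i$ in (A), and using $E(3/2)^{B(N,2\ell/N)}\le e^\ell$ in (B),

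$$P(\mathrm A)+P(\mathrm B)\le Ne^{-\gamma(3N/4-3)}+(3/2)^{2-3\ell}e^{\ell}\le2Ne^{-\ell/5}.$$

Hence $P(F)\le8N^6e^{-\ell/5}$. By Markov's inequality, $P(F\mid\text{sample})\ge1/2$ has probability at most twice this. ∎

Properties (i) and (ii) also give an algorithm for any $\ell$-closed graph. Draw $I$ with $\rho=\min\{1,(\log N)/\ell\}$, list up to $8N^3$ maximal cliques $J$ of the induced graph (Tsukiyama et al., 1977), and add to each $J$ its common neighbours. Any given maximal clique with at least $3\ell$ vertices is found with probability at least $1-1/N-1/8>1/2$. There are thus at most $16N^3$ such cliques, and repeated draws list the clusters in randomised polynomial time.

Fix $0<\alpha<1$, and put $L=\log(N/\alpha)$ and $\delta=4(L/N)^{1/2}$. Call $\kappa=(k,\ell)$ *admissible* if $50L\le\ell\le k\le N/4$. Define the resolutions $\kappa^\pm=(m^\pm,\eta^\pm)$ by

$$\sqrt{m^\pm}=\sqrt{k/N}\pm\delta,\qquad\sqrt{\eta^\pm}=\sqrt{\ell/N}\pm\delta.$$

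Let $\mu_N$ be the empirical distribution. The constants below are conservative.

**Theorem 2:** For every $\mu$ and $g$, with probability at least $1-\alpha$, the following hold for all admissible $\kappa$ and all $t$.

(a) $U_{\kappa^-}(ij)\le\hat U_\kappa(ij)\le U_{\kappa^+}(ij)$ for all $i\ne j$.

(b) Every population cluster of $(\kappa^+,t)$ contains at least $4\ell$ cases, and exactly one sample cluster of $(\kappa,t)$ contains all of them.

(c) Every sample cluster of $(\kappa,t)$ lies in a population cluster of $(\kappa^-,t)$. Different population clusters of $(\kappa^-,t)$ share fewer than $4\ell$ cases.

(d) Every population cluster $C$ of $(\kappa^\pm,t)$ satisfies $|\sqrt{\mu_N(C)}-\sqrt{\mu(C)}|<\delta$.

*Proof:* Fix $\kappa$. By (3.1), the binomial tails in Theorem 1, at $\kappa^-$ and $\kappa^+$ respectively, are at most $e^{-15L}$. For the lower tails, use $P\{B(N-2,q)<j\}\le P\{B(N,q)\le j+1\}$ and $\sqrt{j+1}-\sqrt j<0.1$ for $j\ge50$. So, except with probability $4N^2e^{-15L}$, (a) holds and the graphs $\Gamma_t$ for $\kappa^-$ are $\ell$-closed.

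Since $\eta^-\ge9L/N$, Lemma 3 applies at both resolutions. By maximality, a chain contains at most one maximal $t$-clique for each $t$, and these sets increase with $t$. The union or intersection of any subfamily is therefore that of a monotone sequence.

Fix a chain and an integer $j$. Take the union of its members with $\sqrt{\mu(C)}\le\sqrt{j/N}-\delta$. By (3.1), it contains $j$ or more cases with probability at most $e^{-16L}$. Similarly, if there are members with $\sqrt{\mu(C)}\ge\sqrt{j/N}+\delta$, their intersection contains $j$ or fewer cases with probability at most $e^{-16L}$. Thus, except with probability $4N^{10}e^{-16L}$, the inequality in (d) holds for all maximal cliques of mass greater than $2\eta^\pm$.

Next fix two chains for $\kappa^-$, and consider the levels $t$ at which they contain different maximal $t$-cliques. The intersections of these pairs of cliques increase with $t$ and have mass at most $\eta^-\le\ell/N$. Their union contains $4\ell$ cases with probability at most $4^{-4\ell}e^{3\ell}\le e^{-2\ell}$. So the second assertion of (c) fails with probability at most $N^{18}e^{-2\ell}$.

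Exclude these events, and that of Lemma 4 for $\kappa^-$. A population cluster $C$ of $(\kappa^+,t)$ has

$$\sqrt{\mu_N(C)}>2\sqrt{\eta^+}-\delta>\sqrt{4\ell/N}.$$

By (a), its cases form a clique of $E_t$, and (b) follows.

A sample cluster is a clique of $\Gamma_t$ for $\kappa^-$, by (a). By Lemma 4 and Lemma 1(iii), it lies in a maximal $t$-clique $C$ of mass greater than $2\eta^-$. Hence

$$\sqrt{\mu(C)}>\sqrt{4\ell/N}-\delta>2\sqrt{\eta^-},$$

so $C$ is a population cluster. This proves (c).

The excluded probability is at most $\alpha(4N^{-13}+4N^{-6}+N^{-82}+16N^{-4})$. There are at most $N^2/16$ admissible pairs, and the theorem follows. ∎

Order resolutions coordinatewise. For $\theta\ge\theta'$ and $t\le t'$, let $n(\theta,t;\theta',t')$ be the number of population clusters of $(\theta',t')$ that contain a cluster of $(\theta,t)$. This counts the clusters that persist, without merging, over the given range. Define $\hat n$ in the same way from the sample clusters.

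**Corollary:** On the event of Theorem 2, for all admissible $\kappa_1\ge\kappa_2$ and all $t\le t'$,

$$n(\theta,t;\theta',t')\ge\hat n(\kappa_1,t;\kappa_2,t')\quad\text{if }\kappa_1^-\ge\theta\ge\theta'\ge\kappa_2^+,$$

$$n(\theta,t;\theta',t')\le\hat n(\kappa_1,t;\kappa_2,t')\quad\text{if }\theta\ge\kappa_1^+\text{ and }\kappa_2^-\ge\theta'.$$

*Proof:* Each count is the size of the image of an inclusion map. In the first case, (c) and (b) show that the sample map factors through the population map.

In the second case, a cluster $C$ of $(\theta,t)$ lies in a cluster $C_1$ of $(\kappa_1^+,t)$. The cases of $C_1$ lie in a sample cluster of $(\kappa_1,t)$, hence in one of $(\kappa_2,t')$, and hence in a population cluster $C_2$ of $(\kappa_2^-,t')$. There are at least $4\ell_1\ge4\ell_2$ of these cases, so by (c), $C_2$ is the cluster containing $C_1$. The population map therefore factors through the sample map. ∎

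As these statements are simultaneous, $k$, $\ell$ and the levels may be chosen after looking at the data.

### 3.3 The Size of the Margin

**Theorem 3:** Let $(\log N)/N\le m\le1/16$, let $q=\lfloor1/(8m)\rfloor$, and define $m'$ by

$$\sqrt{m'}=\sqrt m+\tfrac19\{(\log q)/N\}^{1/2}.$$

There are populations $\mu_0,\dots,\mu_q$ on a finite subset of the line with the following properties. At level 0, $\mu_0$ has no cluster at resolution $(m,m)$, while each of the others has a cluster even at resolution $(m',m')$. For any test of $\mu_0$ against the others from $N$ cases, the size and the largest type II error sum to at least $1/2$.

*Proof:* Let $\mu_0$ put mass $4m$ on each of $1,\dots,2q$, and divide the remainder equally between $2q+1$ and $2q+2$. Obtain $\mu_j$ by moving mass $\Delta=\{m(\log q)/N\}^{1/2}$ from $2j$ to $2j-1$. Since $(\log q)/N\le\Delta\le m$, this is possible and $4m'<4m+\Delta$. By Lemma 1(iv), the clusters at level 0 are the single points of mass greater than $4\eta$. This gives the first property.

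Let $\Lambda_j$ be the likelihood ratio of the sample under $\mu_j$ against $\mu_0$. Under $\mu_0$, we have $E\Lambda_i\Lambda_j=1$ for $i\ne j$, and $E\Lambda_j^2=\{1+\Delta^2/(2m)\}^N\le\sqrt q$. The average of the $\Lambda_j$ thus has variance at most 1. So the mixture of the alternatives is within total variation distance $1/2$ of the null law. ∎

For fixed $\alpha$ and $k\le N^{1-\epsilon}$, no procedure can therefore infer these population clusters with a margin of smaller order than $\delta$. For larger $k$, up to $N/16$, a factor of at most order $(\log N)^{1/2}$ is left open.

## 4. SET-CONSISTENCY AND THE ABSENCE OF ARTIFICIAL CLUSTERS

In this section the dissimilarities are observed without error.

### 4.1 Strong Set-Consistency for High-Density Clusters

Let $(\mathcal X,d)$ be a separable geodesic metric space, with closed balls $\mathcal B(z,t)$. Suppose that a function $f\ge0$ satisfies

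$$|\mu\{\mathcal B(z,t)\}/V(t)-f(x)|\le\omega(t)\quad\text{whenever }d(x,z)\le t,\ t>0.\tag{4.1}$$

Here $V$ and $\omega$ are continuous, nondecreasing and zero at 0, and $V(t)>0$ for $t>0$. It follows that $f$ is continuous. Suppose also that $V(at/2)\ge cV(t)$ for all $t$, with $c>0$. If $a=2$, this holds with $c=1$.

Every uniformly continuous density on $R^p$ satisfies (4.1), with $V(t)$ the volume of a ball and $\omega(t)$ the modulus of continuity at $2t$; here $c=(a/2)^p$.

High-density clusters are the components of the sets $\{f\ge\lambda\}$, $\lambda>0$. Let $H(x,y)$ be the supremum of the $\lambda$ for which $x$ and $y$ lie in a connected subset of $\{f\ge\lambda\}$.

**Theorem 4:** Assume the conditions above.

(a) On the event of Theorem 2, for every admissible $\kappa$ with $\eta^+\le cm^+$, every $t>0$ and every $i\ne j$,

$$\hat U_\kappa(ij)\le t\quad\text{implies}\quad H(X_i,X_j)\ge m^-/V(t)-\omega(t),$$

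$$\hat U_\kappa(ij)>t\quad\text{implies}\quad H(X_i,X_j)\le m^+/V(t)+\omega(t).$$

(b) Let $\{f\ge\lambda\}$ be compact for every $\lambda>0$, as it is for a uniformly continuous density on $R^p$. Let $k/N\to0$ and $\ell/\log N\to\infty$, with $\ell\le k$ if $a=2$ and $\ell\le ck/2$ otherwise. If $A$ and $B$ are disjoint high-density clusters, then with probability 1, for all large $N$, the cases in $A$ and those in $B$ are contained in two disjoint sample clusters.

*Proof:* For (a), it is enough by Theorem 2(a) to prove the corresponding implications for $U$ at a resolution $(m,\eta)$, assuming $\eta\le cm$ in the second.

Let $U(x,y)\le t<s$. Lemma 1(iv) gives a sequence from $x$ to $y$ with steps shorter than $2s$, each of whose points $z$ has $\mu\{\mathcal B(z,s)\}\ge m$. Join consecutive points by geodesics. By (4.1), $f\ge m/V(s)-\omega(s)$ along the resulting path. Letting $s\downarrow t$ gives the first implication.

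Now let $H(x,y)>m/V(t)+\omega(t)$. Then $x$ and $y$ lie in a connected set $F\subset\{f\ge\lambda\}$ with $V(t)\{\lambda-\omega(t)\}>m$. By (4.1), every point within $t$ of $F$ has $r\le t$. Choose $s<at/2$ with $V(s)\{\lambda-\omega(t)\}>\eta$, so that $\mu\{\mathcal B(z,s)\}>\eta$ for $z\in F$. By Lemma 1(iv), each ball $\mathcal B(z,at/2)$, $z\in F$, is a $t$-clique. Two such balls with centres within $at/2-s$ overlap in mass greater than $\eta$, and so lie in the same maximal clique. That maximal clique is locally constant on $F$, hence constant. Thus $U(x,y)\le t$.

For (b), take $\alpha=N^{-2}$. By the Borel–Cantelli lemma, with probability 1 part (a) applies for all large $N$. Let $\lambda$ be the smaller of the levels of $A$ and $B$, and take $x\in A$ and $y\in B$. These points lie in different components of $\{f\ge\lambda\}$. A decreasing intersection of compact connected sets is connected, so $H(x,y)<\lambda$.

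Choose $H(x,y)<\lambda_1<\lambda_2<\lambda$, and let $A'\supset A$ and $B'\supset B$ be components of $\{f\ge\lambda_2\}$. They contain balls about $x$ and $y$, and so have positive mass. Each therefore eventually contains at least $4\ell$ cases.

Choose $t_N\to0$ with $k/\{NV(t_N)\}\to\lambda_1$. Both bounds in (a) tend to $\lambda_1$. By the second implication, the cases in $A'$ form a clique of $E_{t_N}$, as do those in $B'$. If the two sample clusters containing them shared a case for infinitely many $N$, the first implication would give $H(x,y)\ge\lambda_1$, which is false. ∎

When $V$ and $\omega$ are known, part (a) is a finite-sample confidence band for Hartigan's tree itself. For example, let $f$ be a density on $R^p$ that is Hölder continuous with exponent $\beta\le1$. Fix $\alpha$, and take $a=2$, $\ell=k$ and $t=\{(\log N)/N\}^{1/(2\beta+p)}$. For each pair, use the last admissible $k$ with $\hat U\le t$ and the first with $\hat U>t$, taking 0 as the lower limit if the former does not exist. The width is then $O[\{(\log N)/N\}^{\beta/(2\beta+p)}]$, the minimax order found by Wang et al. (2019).

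### 4.2 Log-Concave Populations Are Never Divided

Let $\mu$ be a Borel law on a separable Banach space such that

$$\mu\{(1-s)A+sB\}\ge\min\{\mu(A),\mu(B)\}\tag{4.2}$$

for all compact $A,B$ and $0<s<1$. Every log-concave law satisfies (4.2), including Gaussian laws in finite or infinite dimension and uniform laws on convex bodies (Borell, 1974). A function $\phi$ is *quasi-convex* if every set $\{\phi\le t\}$ is convex.

**Theorem 5:** Suppose that (4.2) holds and that $d(x,y)$ is Borel and jointly quasi-convex, for example a nondecreasing function of $\|x-y\|$. Then there is at most one population cluster of $(\theta,t)$, for every $\theta$ and $t$.

*Proof:* Let $\phi(\zeta,z)$ be Borel and jointly quasi-convex. If the sets $A_i=\{z:\phi(\zeta_i,z)\le t\}$, $i=0,1$, have mass at least $\eta$, then the corresponding set for $(1-s)\zeta_0+s\zeta_1$ contains $(1-s)A_0+sA_1$. By (4.2) and inner regularity, it too has mass at least $\eta$. Hence every quantile of $\phi(\zeta,Z)$ is quasi-convex in $\zeta$. Maxima and pointwise limits also preserve quasi-convexity. So $r$, $w$, $v_n$, $v$, $u_n$ and $U$ are quasi-convex in turn.

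Let $C$ and $C'$ be clusters of $(\theta,t)$. Choose compact sets $K_0\subset C$ and $K_1\subset C'$ of mass greater than $4\eta$, and put $K_s=(1-s)K_0+sK_1$. Each $K_s$ is a compact $t$-clique of mass greater than $4\eta$. As $s'\to s$, the set $K_{s'}$ lies in shrinking neighbourhoods of $K_s$, so $\mu(K_{s'}\setminus K_s)\to0$. Thus $\mu(K_s\cap K_{s'})>\eta$ for $s'$ near $s$. By Lemma 1(iii), $K_s^*$ is locally constant on $[0,1]$, and so $C=C'$. ∎

This gives a significance test. Declare the data clustered if $\hat n(\kappa_1,t;\kappa_2,t)\ge2$ for some $t$ and some admissible pairs with $\kappa_1^-\ge\kappa_2^+$. By the Corollary, this has probability at most $\alpha$ under every population in Theorem 5.

The test is consistent against every population in Theorem 4(b) that has two disjoint high-density clusters. To see this, take $\kappa_1$ and $\kappa_2$ as in that theorem, with $\kappa_1^-\ge\kappa_2^+$ and $k_1/k_2\to1$, and apply its proof to both with the same $t_N$.

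For comparison, Liu et al. (2008) assess clusters against a Gaussian null hypothesis, and Dunn et al. (2021) give finite-sample tests of log-concavity from coordinates. The present test certifies particular branches of the tree and needs neither the coordinates nor the norm.

### 4.3 Robustness

**Proposition:** Let $\mu$ and $\mu'$ be laws on a complete separable metric space, at Prokhorov distance less than $\epsilon<\min(m,\eta)$. The open $\epsilon$-neighbourhood of each cluster of $\mu$ at $((m,\eta),t)$ lies in exactly one cluster of $\mu'$ at $((m-\epsilon,\eta-\epsilon),t+2\epsilon)$.

*Proof:* By Strassen (1965), there are $Z\sim\mu$ and $Z'\sim\mu'$ with $P\{d(Z,Z')\ge\epsilon\}\le\epsilon$. If $Y'\le Y+2\epsilon$ outside an event of probability $\epsilon$, the $(\eta-\epsilon)$-quantile of $Y'$ exceeds the $\eta$-quantile of $Y$ by at most $2\epsilon$, and likewise for $m$. Apply this at each step of Section 2.4. It gives $U'(x',y')\le U(x,y)+2\epsilon$ whenever $d(x,x')\vee d(y,y')<\epsilon$. The neighbourhood is thus a $(t+2\epsilon)$-clique for $\mu'$, of mass greater than $4\eta-\epsilon$, and Lemma 1(iii) applies. ∎

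Lesnick and McCabe (2024) ask for a computable construction on arbitrary finite metric spaces with this kind of robustness. The present one has it for clusters. Nothing is claimed about the higher homology that they also consider.

## 5. THREE EXAMPLES

1. *Example One: why clusters must be allowed to overlap.* Let the points 1, 2, 3 have masses $(1-\zeta)/2$, $(1-\zeta)/2$ and $\zeta$, with $d(1,2)=2$. Form three populations by taking $(d(1,3),d(2,3))$ equal to $(1,2)$, $(2,1)$ and $(1,1)$.

   Consider any definition of disjoint clusters at level 1 under which reducing dissimilarities never separates two points. Suppose that, for all small $\zeta$, it gives $\{1,3\},\{2\}$ in the first population and $\{1\},\{2,3\}$ in the second. It must then join 1 and 2 in the third. Yet the matrices from the first and third populations can be coupled to agree with probability at least $1-N\zeta$. No sample size distinguishes one cluster from two for all $\zeta$.

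   This applies to single linkage on $w$, with $a=1$ and any $m<1/3$. For such $m$ and $\zeta<\eta<1/10$, Definition 3 gives the overlapping clusters $\{1,3\}$ and $\{2,3\}$ in the third population.

2. *Example Two: why cliques are taken after closure.* One might instead build clusters from sets of small diameter and substantial mass, as in the subdivision construction studied by Blumberg and Lesnick (2024). Let $\mu$ be uniform on $\{1,\dots,q\}\times[0,1]$. Put distinct points at distance 2 if their first coordinates agree, and at distance 1 otherwise. Every set of diameter 1 is finite, so there is no such cluster at level 1. But with probability at least $1-N^2/q$, all observed distances equal 1, exactly as if the whole population had diameter 1.

3. *Example Three: two groups in any dimension.* Let $a=1$, and let the population consist of two groups of mass $1/2$. Fix $t<t'$. Call an entry misleading if it exceeds $t$ within a group, or is at most $t'$ between groups, and suppose that this has probability at most $10^{-4}$. Call $x$ typical if an entry involving $x$ is misleading with probability at most 0.01. Atypical points have mass at most 0.01.

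   Take $0.02<m=\eta<0.12$. For typical $x,y$ in one group, with probability at least 0.47 the point $Z$ is a typical member of that group and neither entry misleads. By induction $v_n(x,y)\le t$, and so $U(x,y)\le t$. For typical $x,y$ in different groups, both entries are at most $t'$ with probability at most 0.02, so $v(x,y)>t'$. Inductively, only an atypical $Z$ can have $u_n\le t'$ with both, so every $u_n(x,y)>t'$ and $U(x,y)\ge t'$.

   By Theorem 1 with $k=\ell=\lfloor N/20\rfloor$, the typical cases of the two groups fall in two different sample clusters at level $t$. The probability of failure is exponentially small in $N$, uniformly over all such populations. Single linkage on $D$ would merge the groups through one small entry between them.
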